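\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\AAA}{\mathcal{A}}
\newcommand{\pat}{\mathbf{b}}
\newcommand{\cl}[1]{\overline{#1}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\calls}{\langle\!\langle}
\newcommand{\rets}{\rangle\!\rangle}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Pk}{Pk}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\spn}{span}

\title{Bounded-Index Underapproximations Reach the Polynomial Summary of
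Recursive Programs with Global Affine Data and Petri-Net Guards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the polynomial equalities between the inputs and outputs of recursive
programs whose data variables are global, updated by affine assignments, and
never tested. Control may be guarded by Petri-net counters, and by Presburger
constraints on the number of statements of each kind executed during a
non-recursive call. We prove that for every such program, the executions inside
one bounded expression $w_1^*\cdots w_n^*$, and hence those of some finite
index, satisfy exactly the same polynomial equalities as all executions. In
particular, the Zariski closure of the image of a pushdown vector addition
language under any morphism into rational matrices is attained on a bounded
sublanguage. This reduces computing all the equalities to checking a given one.
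We show that checking is decidable in the absence of Petri-net counters, so all
equalities are computable for recursive programs with nested Presburger guards.
With Petri-net counters we obtain a computable sequence that reaches the answer
after finitely many steps, but no test that detects when it has.
\end{abstract}

\section{Introduction}

An analysis that explores only some executions of a program is normally used to
find errors. It can do more when a finite stage of the exploration is known to
determine the answer. Finding out for which programs and which questions this
happens is the completeness problem for underapproximation.

For recursive integer programs, Ganty, Iosif and Kone\v{c}n\'y \cite{GIK} order
the executions by their \emph{index}, the number of nonterminals needed at one
time to derive them in the grammar of the program. The executions of index $k$
can be simulated by a non-recursive program, although they use an unbounded
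stack. Their completeness result assumes that all control paths lie in a
\emph{bounded expression} $w_1^*\cdots w_n^*$. This excludes a procedure that
calls itself twice, and even a loop containing a branch. Some restriction is
necessary if one wants the exact input-output relation, the \emph{summary}, as
the example below shows.

In this paper we ask instead for the \emph{polynomial summary}: all polynomial
equalities, of any degree, that hold between inputs and outputs. For this
question, boundedness turns from a hypothesis into a conclusion. We consider
programs with arbitrary recursion and global data variables, which are updated
by affine assignments and are not tested. Two kinds of guards restrict the
control. \emph{Counters} are incremented and decremented and must stay
nonnegative, as in a Petri net. \emph{Counting guards} impose a Presburger
condition on how often each statement is executed during a call. They may be
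put on any call whose callee cannot call back the caller.

We make three contributions. First, for each such program one bounded
expression, and therefore one finite index, yields the whole polynomial summary
(Theorem~\ref{thm:main}). Second, there is a computable increasing sequence of
underapproximations that reaches the polynomial summary after finitely many
steps, so computing the summary is equivalent to checking single polynomial
assertions (Theorem~\ref{thm:reduction}). Third, assertion checking is decidable
for programs with counting guards and no counters, so their polynomial summaries
are computable (Theorem~\ref{thm:compute}). We leave open whether assertion
checking is decidable with counters.

\medskip\noindent{\bf Motivating Example}
In the following program, \texttt{c1}, \texttt{c2}, \texttt{c3} are counters,
initially zero, and a decrement blocks when the counter is zero.
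\begin{verbatim}
 main: n,y := 0,0; while (*) { c1++; n := n+1 }; P
 P:    if (*) { c1--; P; P; c1++ }
       else   { y := y+1; u,j,v := 0,0,0; Q }
 Q:    if (*) { c2++; u := u+1; Q; c3-- }
       else   while (*) { c2--; c3++; v := v+2*j+1; j := j+1 }
\end{verbatim}
In each call from \texttt{P} to \texttt{Q}, counter \texttt{c2} forces $j\le u$
and counter \texttt{c3} forces $u\le j$, and both return to zero. The final
values are exactly the natural numbers with
\[ 1\le y\le 2^n,\qquad j=u,\qquad v=u^2 . \]
The polynomial summary is given by the last two equalities. They are lost if
one ignores the guards, or the matching of calls with returns.

No finite index gives the exact summary. To obtain $y=2^n$, the calls to
\texttt{P} must form a complete binary tree of height $n$, and this needs index
greater than $n$. Now consider only the executions in which the first of the two
recursive calls to \texttt{P} always takes the second branch, and $u=0$ in all
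calls from \texttt{P} to \texttt{Q} but the last. They lie in a bounded
expression and produce all the final values with $y\le n+1$. These values
satisfy no further polynomial equality. Theorem~\ref{thm:main} says that such a
choice always exists.

\medskip\noindent{\bf Related Work}
The index-bounded underapproximations are the iterates of Newton's method,
which converges in finitely many steps over commutative idempotent semirings
\cite{EKL}. Correspondingly, every context-free language has a bounded
sublanguage with the same Parikh image \cite{GMM}. Leroux \cite{Ler13} showed
that a semilinear reachability set of a vector addition system is attained on a
bounded language, and Guttenberg \cite{Gut24} extended this to nested zero
tests. Theorem~\ref{thm:main} assumes neither commutativity nor semilinearity,
and its conclusion is about Zariski closures.

M\"uller-Olm and Seidl \cite{MOS} compute the polynomial equalities of a given
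degree for unguarded recursive affine programs. Hrushovski, Ouaknine, Pouly and
Worrell \cite{HOPW}, building on \cite{DJK}, compute those of all degrees in the
absence of recursion and guards. The closest work is by Ait El Manssour,
Naraghi, Shirmohammadi and Worrell \cite{ANSW}. They compute the Zariski closure
of the matrix image of a one-counter language, and show that this is impossible
for indexed languages. They ask about context-free languages and about vector
addition systems with several counters. Theorem~\ref{thm:compute} contains the
first case. Theorems~\ref{thm:main} and~\ref{thm:reduction} apply to the
combination of both, pushdown vector addition systems, for which even emptiness
was only recently shown decidable \cite{GKM}.

Several ingredients come from earlier work. The ordering of runs and their
amalgamation go back to Jan\v{c}ar \cite{Jan90} and Leroux. We use the version
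for grammars from \cite{LPSS}; see \cite{ASSZ} for an abstract treatment.
Pumping \emph{stable} factors is central to \cite{ANSW}.
Section~\ref{sec:matrices} adapts known arguments on matrix semigroups and
groups \cite{Okn,DJK,HOPW,NPSSW}. Lemma~\ref{lem:groebner} is the
leading-monomial argument of Cohen \cite{Coh}, as developed in \cite{HS,SS}.
Section~\ref{sec:computing} uses Shirshov's height theorem \cite{Shi}, and
tensor products in the manner of \cite{RTP}. Alternating grammars with
Presburger constraints is also the basis of Zetzsche's hierarchy for stacked
counter automata \cite{Zet}.

The difficulty specific to our setting is that guards allow factors to be pumped
only in groups, while pumping a singular matrix can destroy the value to be
recovered. The two steps that resolve this are Lemma~\ref{lem:refine}, which
makes all the pumped factors stable at once, and the induction on rank in
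Proposition~\ref{prop:rank}.

\medskip\noindent{\bf Paper organization.}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:programs} defines the
programs and the embeddings between their runs. Section~\ref{sec:complete}
proves completeness, Section~\ref{sec:computing} gives the algorithms, and
Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Grammars}
We write $\Pk(w)\in\N^\Theta$ for the Parikh image of a word $w\in\Theta^*$. A
derivation in a context-free grammar has \emph{index} $k$ if each of its
sentential forms contains at most $k$ nonterminal occurrences. A language is
\emph{bounded} if it is contained in a bounded expression $w_1^*\cdots w_n^*$.
Bounded languages are closed under union, concatenation and morphisms.

\begin{theorem}[\cite{Luk}]\label{thm:luker}
If a context-free grammar generates a bounded language, then for some $k$ all
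its words have derivations of index $k$.
\end{theorem}

A Presburger subset of $\N^\Theta$ is effectively a finite union of linear sets
$b+\N p_1+\dots+\N p_\ell$.

\subsection{Matrices and Zariski Closures}
For $X\subseteq\C^N$, the Zariski closure $\cl X$ is the set of common zeros of
the polynomials vanishing on $X$. To \emph{compute} $\cl X$ is to produce
finitely many polynomials defining it. If $X\subseteq\Q^N$, they can be taken
with rational coefficients. We use without mention that
$\cl{X\times Y}=\cl X\times\cl Y$, and that $\cl{f(X)}=\cl{f(\cl X)}$ for a
polynomial map $f$. The latter set is computable from $\cl X$ by elimination. We
also use the following facts.
\begin{itemize}
\item A nonempty closed subsemigroup of $\GL_r(\C)$ is a subgroup \cite{DJK}.
\item The closure of a finitely generated monoid of rational matrices is
computable \cite{HOPW}. We need this only for one generator.
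\end{itemize}

A square matrix $p$ is \emph{stable} if $\rk p^2=\rk p$, that is, if its image
and kernel are complementary. The complex matrices with the same image and
kernel as $p$ then form a group $H_p$, isomorphic to $\GL_{\rk p}(\C)$ by
restriction to the image. We write $1_p$ for its identity, and $h^{-1}$ for the
inverse in this group. For every matrix $x$, we have $pxp\in H_p$ if and only if
\begin{equation}\label{eq:delta}
\Delta_p(x):=\det(pxp+1-1_p)\neq0 .
\end{equation}
In that case $(pxp)^{-1}$ is the ordinary inverse of $pxp+1-1_p$, minus
$1-1_p$. Hence $\Delta_p(x)\,(pxp)^{-1}$ is a polynomial in $x$.

If $s$ has rank $r$, its exterior power $\Lambda^r s$ has rank one. It is the
product $\iota\kappa$ of a column and a row, which are determined up to scalars
by $\im s$ and by $\ker s$, respectively.

\subsection{Well-Quasi-Orders}
A quasi-order is a \emph{wqo} if every infinite sequence has indices $i<j$ with
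$x_i\le x_j$. Finite sets, $\N$, and finite products and disjoint unions of wqos
are wqos. By Kruskal's theorem \cite{Kru}, finite ordered trees labelled in a
wqo form a wqo under homeomorphic embeddings that do not decrease labels.

\section{Guarded Recursive Programs}\label{sec:programs}

\subsection{Syntax and Semantics}
Control is described as in \cite{GIK}. A program has finitely many procedures,
one of which is the main procedure. Its grammar $G$ has a nonterminal for each
non-final control state, and productions
\[ Q\to\tau,\qquad Q\to\tau\,Q',\qquad
   Q\to\calls\tau\;Q^{init}\;\tau\rets\;Q' . \]
The first two describe internal transitions. The third describes a call to the
procedure with initial state $Q^{init}$. The axiom is the initial state of the
main procedure. We write $\Theta$ for the terminal alphabet and call the words
of $G$ \emph{paths}.

\begin{definition}
A \emph{guarded program} $\PP$ with $n$ data variables and $m$ counters consists
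of such a grammar and the following annotations.
\begin{enumerate}
\item Each internal transition has an affine map $\Z^n\to\Z^n$ and an
\emph{effect} in $\Z^m$. Call and return symbols have the identity map and
effect zero.
\item Each call transition whose callee cannot reach the caller in the call
graph may have a Presburger set $S\subseteq\N^\Theta$, its \emph{counting
guard}.
\end{enumerate}
A path is \emph{feasible} if every prefix has nonnegative total effect, and
$\Pk(u)\in S$ whenever $u$ is the factor strictly between a call with counting
guard $S$ and its matching return.
\end{definition}

A test $c\ge\ell$ on a counter is a decrement by $\ell$ followed by an increment
by $\ell$. A counting guard can state any Presburger condition on the net change
of the counters during a call, or on the net change of further integer-valued
counters. On an outermost call it can thus require that all counters end at
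zero. So every language of a pushdown vector addition system, given as a grammar
with counter effects on its letters \cite{LPSS}, is a morphic image of the
feasible paths of a guarded program.

Let $L(\PP)$ be the set of feasible paths, and $L^{(k)}(\PP)$ the set of those
with a derivation of index $k$ in $G$. Let $f_w$ be the composition of the
affine maps along $w$. The \emph{summary} of $\PP$ is
\[ \sem\PP=\{(x,f_w(x))\mid x\in\Z^n,\ w\in L(\PP)\}. \]
The $k$-index summary $\sem\PP^{(k)}$ is defined in the same way from
$L^{(k)}(\PP)$. The \emph{polynomial summary} is $\cl{\sem\PP}$.

There is a morphism $M$ from $\Theta^*$ to integer matrices with
$(f_w(x),1)=(x,1)M(w)$. Since $\Z^n$ is dense in $\C^n$, the polynomial summary
is the closure of a polynomial image of $\C^n\times\cl{M(L(\PP))}$, and likewise
for any subset of $L(\PP)$. From now on we therefore study $\cl{M(L(\PP))}$ for
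an arbitrary morphism $M\colon\Theta^*\to\Q^{d\times d}$.

\subsection{Removing Counting Guards}
For a grammar $G'$ whose letters have effects in some $\Z^{m'}$, let $L^+(G')$
be the set of its words all of whose prefixes have nonnegative effect. The next
lemma uses the stack to check a budget, an idea that Atig and Ganty \cite{AG}
used to simulate nested zero tests.

\begin{lemma}\label{lem:budget}
From $\PP$ one can compute a grammar $G'$ with effects and a morphism $h$ such
that $L(\PP)=h(L^+(G'))$.
\end{lemma}
\begin{proof}
Start with $G$ and the identity morphism. Treat the guarded calls one at a time,
each after all guarded calls reachable from its callee. This is possible because
guarded calls are not recursive.

For a call with guard $S$, add counters $\mathit{in}_a$ and $\mathit{out}_a$ for
$a\in\Theta$. Make a fresh copy, with axiom $Y$, of the current grammar of the
callee. In this copy, each letter that $h$ maps to $a$ also decrements
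$\mathit{in}_a$ and increments $\mathit{out}_a$. For each linear component
$b+\sum_i\N p_i$ of $S$, add a nonterminal $X$ with productions
\[ X\to \mathit{put}_{p_i}\,X\,\mathit{take}_{p_i},\qquad
   X\to \mathit{put}_{b}\,Y\,\mathit{take}_{b}. \]
The letter $\mathit{put}_v$ adds $v$ to $\mathit{in}$, the letter
$\mathit{take}_v$ subtracts $v$ from $\mathit{out}$, and $h$ erases both. In the
production of the call, replace the callee by any one of these nonterminals.

The new counters change only during executions of this call, and two such
executions are never nested. Suppose they are zero at the start of one. Some
$s\in S$ is added to $\mathit{in}$, the callee moves its Parikh image $v$ to
$\mathit{out}$, and $s$ is subtracted from $\mathit{out}$. This is possible
exactly when $v\le s$ and $s\le v$, and it leaves the new counters at zero. By
induction they enforce precisely the guard.
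\end{proof}

\subsection{Runs and Embeddings}
Fix $G'$ and $h$ as above, and write $M$ also for $M\circ h$. We pad $G'$ with a
letter $\sharp$ that has effect zero and is erased by $h$. We may thus assume
that every right-hand side has the form $s_0X_1s_1\cdots X_ks_k$ with nonempty
terminal words $s_i$. We also assume that the axiom occurs in no right-hand side
and has a single production, with right-hand side $\sharp X\sharp$.

A \emph{run} $\rho$ is a derivation tree of a word $w_\rho\in L^+(G')$. Its
\emph{positions} are those of $w_\rho$. Each position belongs to the node whose
production creates it. Let $c_\rho(j)$ be the effect of the first $j$ letters.

\begin{definition}
Consider a map $e$ from the nodes of a run $\rho$ to those of a run $\sigma$
that preserves productions and sends the $i$-th child of each node $v$ into the
subtree of the $i$-th child of $e(v)$. It induces a map on positions, also
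written $e$. This map is an \emph{embedding} $e\colon\rho\to\sigma$ if
$c_\rho(j)\le c_\sigma(e(j))$ for all positions $j$.
\end{definition}

Embeddings are strictly increasing, preserve letters, and preserve the first and
the last position. Identities and compositions of embeddings are embeddings. If
$w_\rho=a_1\cdots a_\ell$, an embedding $e\colon\rho\to\sigma$ determines a
factorization
\begin{equation}\label{eq:gaps}
w_\sigma=a_1u_1a_2\cdots u_{\ell-1}a_\ell .
\end{equation}
We call $u_1,\dots,u_{\ell-1}$ the \emph{gaps} of $e$. Let $\GG_\rho$ be the set
of the gap tuples of all embeddings out of $\rho$.

Call an index $j<\ell$ \emph{backward} if $a_j$ is the last letter of the yield
of a subtree of $\rho$. Define the product of tuples $(u_j)_j$ and $(u'_j)_j$ to
have entry $u'_ju_j$ at backward indices and $u_ju'_j$ at all others.

\begin{lemma}[cf.\ \cite{LPSS}]\label{lem:runs}
\begin{enumerate}
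\item Every infinite sequence of runs $\rho_i$ whose positions are labelled in a
wqo has $i<j$ and an embedding $\rho_i\to\rho_j$ that does not decrease labels.
\item For each run $\rho$, the set $\GG_\rho$ is a monoid.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Label each node with its production, and with the labels and counter values
at its positions. Apply Kruskal's theorem. A node and its image have the same
number of children, so the $i$-th child goes into the $i$-th subtree.

(2) An embedding inserts a context $X\Rightarrow^*uXv$ on each edge of $\rho$.
The word $u$ is the gap just before the yield of the child, and $v$ is the gap
just after it. All other gaps are empty. Given two embeddings, insert on each
edge the context of the first with that of the second inside it. This gives a
derivation tree whose gap tuple is the product.

It remains to check the counters. Write $c_j=c_\rho(j)$. Let $c_j+\alpha_j$ and
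$c_j+\beta_j$ be the counter values at the two images of position $j$. Then
$\alpha_j,\beta_j\ge0$ and $\alpha_1=\beta_1=0$. The gap $u_j$ leads from
$c_j+\alpha_j$ to $c_j+\alpha_{j+1}$ through nonnegative values, and $u'_j$
leads from $c_j+\beta_j$ to $c_j+\beta_{j+1}$. By monotonicity, their
concatenation in either order leads from $c_j+\alpha_j+\beta_j$ to
$c_j+\alpha_{j+1}+\beta_{j+1}$ through nonnegative values. So the new tree is a
run in which $\rho$ embeds.
\end{proof}

For $\delta=(u_j)_j\in\GG_\rho$, let $\mu(\delta)$ be the block-diagonal matrix
whose $j$-th block is $M(u_j)$, transposed if $j$ is backward. Then $\mu$ is a
monoid morphism. We write $x_j$ for the $j$-th block of a matrix $x$ of this
shape. The \emph{rank} of a word $u$ is $\rk M(u)$, and $u$ is \emph{stable} if
$M(u)$ is. Thus $\mu(\delta)$ is stable exactly when all gaps are.

\section{Completeness of Index-Bounded Underapproximations for Polynomial
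Summaries}\label{sec:complete}

\begin{theorem}\label{thm:main}
Let $\PP$ be a guarded program and $M\colon\Theta^*\to\Q^{d\times d}$ a
morphism. There are a bounded expression $\pat$ and an index $k$ such that
\[ \cl{M(L(\PP))}=\cl{M(L(\PP)\cap\pat)}=\cl{M(L^{(k)}(\PP))}. \]
In particular, $\cl{\sem\PP}=\cl{\sem\PP^{(k)}}$ for some $k$.
\end{theorem}

The proof has three parts. Section~\ref{sec:matrices} shows how to recover a
stable matrix from its image, its kernel and an element of a group that
finitely many loops can generate. Section~\ref{sec:stable} shows that every run
is obtained from one of finitely many runs by inserting stable gaps.
Section~\ref{sec:flat} combines the two. The image and kernel of a gap of rank
$r<d$ are determined by two letters and two factors of rank greater than $r$,
which allows a descending induction on $r$.

\subsection{Monoids of Rational Matrices}\label{sec:matrices}
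A \emph{basic set} of a semigroup $T$ is a set $g_0c_1^*g_1\cdots c_k^*g_k$ with
$k\ge0$ and all $g_i,c_i\in T$.

\begin{lemma}\label{lem:group}
Let $p$ be a stable rational matrix and $T\subseteq H_p$ a nonempty semigroup of
rational matrices. There is a finite union $B$ of basic sets of $T$ such that
$\cl B$ contains the subgroup of $H_p$ generated by $T$.
\end{lemma}
\begin{proof}
Identify $H_p$ with $\GL_r(\C)$ using a rational basis, and take closures there.
The closure $\Gamma$ of $T$ is a group. Among the closures of basic sets that
are irreducible, choose one, $V$, of maximal dimension. Let $N$ be the closed
subgroup $\{g\mid Vg=V\}$, and $N^\circ$ its identity component.

Let $V'$ be any irreducible closure of a basic set. Then $\cl{VV'}$ is another,
and it contains $Vv'$ for each $v'\in V'$. By maximality it equals $Vv'$.
Therefore
\begin{equation}\label{eq:stab}
v'(v'')^{-1}\in N\quad\text{for all }v',v''\in V'.
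\end{equation}

Fix $v\in V\cap T$. Taking $V'=V$ gives $Vv^{-1}\subseteq N$. Also
$vN\subseteq V$, so $\dim N\le\dim V$. Hence $Vv^{-1}=N^\circ$.

Now let $t\in T$. Taking $V'=tV$ shows that $t$ normalizes $N^\circ$. For some
$q\ge1$ the closure of $(t^q)^*$ is a connected group. Taking
$V'=\cl{t(t^q)^*t}$ in \eqref{eq:stab} gives $t^q\in N$, so a power of $t$ lies
in $N^\circ$.

Thus $N^\circ$ is normal in $\Gamma$. Both groups have dense sets of rational
points, so they are defined over $\Q$. Hence $\Gamma/N^\circ$ is a linear
algebraic group over $\Q$ \cite[\S6]{Bor}. The image of $T$ in it is a torsion
subgroup of some $\GL_s(\Q)$. Elements of finite order in $\GL_s(\Q)$ have
bounded order, so this image is finite by Burnside's theorem on linear groups of
finite exponent. The image is dense, so it is all of $\Gamma/N^\circ$. Therefore
$\Gamma$ is a finite union of sets $Vt$ with $t\in T$.
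\end{proof}

Call a stable matrix $p$ a \emph{connector} for $s$ if $\rk p=\rk s$ and
$psp\in H_p$.

\begin{lemma}\label{lem:connector}
Every set $S$ of $D\times D$ matrices has a finite subset $P$ of stable matrices
that contains a connector for each stable $s\in S$.
\end{lemma}
\begin{proof}
For each $r$, put in $P$ finitely many stable matrices of rank $r$ from $S$
whose $r$-th exterior powers span those of all such matrices. If $p$ and $s$
have rank $r$, then
\[ \Lambda^r(psp)=\tr(\Lambda^rs\,\Lambda^rp)\,\Lambda^rp . \]
The trace is linear in $\Lambda^rp$, and it is nonzero for $p=s$ when $s$ is
stable. So it is nonzero for some $p\in P$ of rank $r$. Then $psp$ has rank $r$
and lies in $H_p$.
\end{proof}

\begin{lemma}\label{lem:sandwich}
Let $p$ be a connector for $s$. Let $a,b$ be complex matrices with
$pap,pbp\in H_p$, $\im a\subseteq\im s$ and $\ker b\supseteq\ker s$. Then
\[ s=a\,\gamma\,b,\quad\text{where }\
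   \gamma=p\,(pap)^{-1}(psp)\,(pbp)^{-1}p . \]
\end{lemma}
\begin{proof}
The matrix $z=a\gamma b-s$ satisfies $pzp=0$, $\im z\subseteq\im s$ and
$\ker z\supseteq\ker s$. Since $\rk(psp)=\rk s$, the map $p$ is injective on
$\im s$, and $\im p+\ker s$ is the whole space. The first fact gives $zp=0$. The
second then gives $z=0$.
\end{proof}

\begin{lemma}\label{lem:star}
Let $Y\subseteq\Q^{D\times D}$, and let $S$ be the monoid it generates. There
are a finite union $B$ of basic sets of $S$ and a number $N$ such that
$\cl S=\cl{(Y\cup B)^N}$.
\end{lemma}
\begin{proof}
Take $P$ from Lemma~\ref{lem:connector}. Let $B$ be the union of $\{1\}$ and of
the sets given by Lemma~\ref{lem:group} for $S\cap H_p$, $p\in P$. Put
$Z=Y\cup B$. It suffices to find $N$ with $Z^{N+1}\subseteq\cl{Z^N}$, since then
every power of $Z$ lies in $\cl{Z^N}$.

Given $z_1,\dots,z_{N+1}\in Z$, colour each pair $0\le i<j\le N+1$ by the rank
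of $z_{i+1}\cdots z_j$. Add to the colour a connector in $P$ if this product is
stable, and a special symbol otherwise. Let $\ell=2^D+2$. By Ramsey's theorem,
for $N$ large in terms of $D$ and $|P|$, there are $i_0<\dots<i_\ell$ all of
whose pairs have the same colour. Let $s_{ab}$ be the product between $i_a$ and
$i_b$, and $r$ the common rank. The image of $s_{ab}$ depends only on $a$, and
its kernel only on $b$. So $\Lambda^rs_{ab}$ is a nonzero multiple of
$\iota_a\kappa_b$ for suitable columns $\iota_a$ and rows $\kappa_b$.

For $0<a<\ell$ we have $\kappa_a\iota_a\ne0$, because $s_{0a}s_{a\ell}$ has rank
$r$. If the products were not stable, we would have $\kappa_b\iota_a=0$ for
$a<b$. Then $\iota_1,\dots,\iota_{\ell-1}$ would be independent in a space of
dimension at most $2^D$, which is impossible.

So the products have a common connector $p$. By Lemma~\ref{lem:sandwich},
$s_{04}=s_{01}\gamma s_{34}$ with $\gamma$ in the group generated by
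$S\cap H_p$. Thus $\gamma\in\cl B$, and it replaces the product $s_{13}$ of at
least two factors. Hence $z_1\cdots z_{N+1}\in\cl{Z^N}$.
\end{proof}

\subsection{Embeddings with Stable Gaps}\label{sec:stable}
The \emph{cuts} of a word $w$ are $0,\dots,|w|$, and position $j$ lies between
cuts $j-1$ and $j$. Write $\rk[i,j]$ for the rank of the factor between cuts
$i\le j$. Let $R(i)$ be the set of $r\in\{1,\dots,d\}$ such that
\[ \rk[i',i]=\rk[i,j]=\rk[i',j]=r\quad\text{for some }i'\le i\le j. \]
For $r\in R(i)$, all factors of rank $r$ starting at $i$ have the same image
$I_r(i)$, since these images are nested. Likewise all factors of rank $r$ ending
at $i$ have the same kernel $K_r(i)$. By the definition of $R(i)$, the spaces
$I_r(i)$ and $K_r(i)$ are complementary.

\begin{lemma}\label{lem:labels}
The cuts of every word can be labelled, in a finite set depending only on $d$,
so that the label $\lambda(i)$ determines $R(i)$ and the following holds. If
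$i\le j$, $\lambda(i)=\lambda(j)$ and $r=\rk[i,j]\ge1$, then $r\in R(i)$.
\end{lemma}
\begin{proof}
For each $r\in\{1,\dots,d\}$, let $b_0=0$, and let $b_{t+1}$ be the least cut
after $b_t$ with $\rk[b_t,b_{t+1}]<r$, or $\infty$ if there is none. For the $t$
with $b_t\le i<b_{t+1}$, record in $\lambda(i)$ the parity of $t$ and the number
$\rk[b_t,i]$. Also record $R(i)$.

Let $i,j,r$ be as in the statement, with $b_t\le i<b_{t+1}$ for this $r$. The
factor between $i$ and $j$ contains no factor of rank less than $r$, so
$j<b_{t+2}$ if $b_{t+1}$ is finite. By parity, $j<b_{t+1}$. Hence
$\rk[b_t,j]\ge r$, and equality holds because $\rk[i,j]=r$. As the labels agree,
$\rk[b_t,i]=r$ too. So $r\in R(i)$.
\end{proof}

For such $i$ and $j$, the factor between them is stable exactly when $I_r(i)$
and $K_r(j)$ are complementary. This is the nonvanishing of a determinant. The
next lemma lets embeddings respect conditions of this kind.

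\begin{lemma}\label{lem:groebner}
Fix $N$ and a finite set of labels. Let $\rho_1,\rho_2,\dots$ be runs with
labelled positions. For each $i$, let $v_i$ assign a vector in $\Q^N$ to each
position of $\rho_i$, and let $F_i$ be a rational polynomial in the coordinates
of such an assignment, with $F_i(v_i)\ne0$. Then there are $i<j$ and a
label-preserving embedding $e\colon\rho_i\to\rho_j$ with $F_i(v_j\circ e)\ne0$.
\end{lemma}
\begin{proof}
Suppose not. Let $J_i$ be the ideal of the polynomials that vanish at
$v_j\circ e$ for all $j>i$ and all label-preserving $e\colon\rho_i\to\rho_j$.
Then $F_i\in J_i$. Order the variables by position and then by coordinate, and
order monomials lexicographically. Among the $f\in J_i$ with $f(v_i)\ne0$,
choose $f_i$ with the least leading monomial.

Give each position of $\rho_i$ a second label in $\N^N$, namely the exponents of
its variables in this monomial. By Lemma~\ref{lem:runs}(1), some
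$e\colon\rho_i\to\rho_j$ with $i<j$ preserves the first labels and does not
decrease the second. Let $g$ be $f_i$ with its variables renamed along $e$.
Since $e$ is increasing, the leading monomial of $g$ is the renamed leading
monomial of $f_i$. So it divides that of $f_j$.

We have $g\in J_j$ because embeddings compose, and
$g(v_j)=f_i(v_j\circ e)=0$. Subtracting a multiple of $g$ from $f_j$ therefore
cancels the leading monomial, stays in $J_j$, and does not change the value at
$v_j$. This contradicts the choice of $f_j$.
\end{proof}

\begin{lemma}\label{lem:refine}
For each run $\rho$ and each $q\in\N$ there is a finite set $E$ of embeddings
out of $\rho$ with the following property. Given an embedding
$f\colon\rho\to\omega$ and at most $q$ marked positions of $\omega$, we can
write $f=f'\circ e$ with $e\in E$, where $f'$ is an embedding whose gaps are all
stable and whose image contains the marked positions.
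\end{lemma}
\begin{proof}
An \emph{instance} is an embedding $f\colon\rho\to\omega$ with a $q$-tuple of
positions of $\omega$, repetitions allowed. Label each position $j$ of $\omega$
with its preimage under $f$ if it has one, with the indices at which it occurs
in the tuple, and with the pair $(\lambda(j-1),\lambda(j))$. These labels range
over a finite set.

Say that an instance $e\colon\rho\to\sigma$ \emph{covers} an instance
$f\colon\rho\to\omega$ if there is a label-preserving $f'\colon\sigma\to\omega$
with stable gaps. The labels then ensure that $f=f'\circ e$ and that the marked
positions of $\omega$ are in the image of $f'$. So it suffices to show that
finitely many instances cover all instances. Otherwise there is an infinite
sequence of instances in which none covers a later one.

In each of their runs, attach to position $j$ a basis of $I_r(j)$ for each
$r\in R(j)$, and a basis of $K_r(j-1)$ for each $r\in R(j-1)$. Fill the entries
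for the other values of $r$ with zeros. Consider the polynomial
\[ F=\prod_{j}\ \prod_{r\in R(j)}\det\,[\,A_{j,r}\mid B_{j+1,r}\,], \]
where $j$ ranges over all positions but the last, and $A_{j,r}$ and $B_{j,r}$
are the variables for the two bases at position $j$. It is nonzero at the run's
own data. Lemma~\ref{lem:groebner} gives a label-preserving
$f'\colon\sigma\to\omega$, from an earlier instance to a later one, such that
the polynomial of $\sigma$ is nonzero at the data of $\omega$ read along $f'$.

The $j$-th gap of $f'$ lies between the cuts $i=f'(j)$ and $i'=f'(j+1)-1$ of
$\omega$. Both have the same label as cut $j$ of $\sigma$. Let $r$ be the rank
of the gap. If $r=0$, the gap is stable. Otherwise Lemma~\ref{lem:labels} shows
that $r$ belongs to the set $R$ of all three cuts. The gap has image $I_r(i)$
and kernel $K_r(i')$, and the corresponding factor of $F$ says that they are
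complementary. So all gaps are stable, and an earlier instance covers a later
one. This is a contradiction.
\end{proof}

\subsection{Flat Sets of Gaps}\label{sec:flat}
An embedding $e\colon\rho\to\sigma$ induces a map
$e^\sharp\colon\GG_\sigma\to\GG_\rho$, which sends the gaps of $f$ to those of
$f\circ e$. Each entry of $e^\sharp(\delta)$ is a fixed concatenation of entries
of $\delta$ and letters of $w_\sigma$. Multiplying the corresponding matrices,
with transpositions where needed, gives a polynomial map $\hat e$ such that
$\mu(e^\sharp(\delta))=\hat e(\mu(\delta))$.

\begin{definition}\label{def:flat}
The \emph{flat} subsets of the monoids $\GG_\rho$ form the least family that
contains $\{\delta\}$ and $\delta^*$ for all $\delta\in\GG_\rho$ and is closed
under finite unions, products and the maps $e^\sharp$. A \emph{flat variety over
$\rho$} is a set $\cl{\mu(Y)}$ with $Y\subseteq\GG_\rho$ flat.
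\end{definition}

By induction, each coordinate of a flat set ranges over a bounded language. Flat
varieties are closed under finite unions, and under taking the closure of a
product or of an image under $\hat e$. By Lemma~\ref{lem:star}, the closure of
the monoid generated by a flat variety is also a flat variety, since basic sets
of $\mu(\GG_\rho)$ are images of flat sets.

The next proposition reproduces exactly the gaps of rank at least $r$. Of the
other gaps it retains only the nonvanishing of a polynomial, which is what the
next step of the induction needs.

\begin{proposition}\label{prop:rank}
Let $0\le r\le d+1$. For every run $\rho$ and every $\nu\in\N$ there is a flat
variety $\Phi$ over $\rho$ with the following property. For each
$s\in\mu(\GG_\rho)$ and each complex polynomial $g$ of degree at most $\nu$ with
$g(s)\ne0$, there is $x\in\Phi$ such that
\[ g(x)\ne0\qquad\text{and}\qquad x_j=s_j\ \text{ whenever }\ \rk s_j\ge r . \]
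\end{proposition}
\begin{proof}
We use descending induction on $r$, for all $\rho$ and $\nu$ at once.

For $r=d+1$ the second condition is empty. The polynomials of degree at most
$\nu$ form a finite-dimensional space. So there is a finite
$\Phi\subseteq\mu(\GG_\rho)$ such that any of them that vanishes on $\Phi$
vanishes on $\mu(\GG_\rho)$. This $\Phi$ is as required.

Now let $r\le d$, and assume the statement for $r+1$.

\medskip\noindent\emph{Step 1: reduction to stable gaps with a fixed connector.}
Let $e\colon\rho\to\sigma$. Suppose that the statement holds for $\sigma$ and
all degrees, with $s$ restricted to a set $X\subseteq\mu(\GG_\sigma)$. Then it
holds for $\rho$ with $s$ restricted to $\hat e(X)$. Indeed, we may apply it to
$g\circ\hat e$ and map the resulting point by $\hat e$. This works because all
factors of a word of rank at least $r$ have rank at least $r$.

By Lemma~\ref{lem:refine} and closure under finite unions, it therefore suffices
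to prove the statement for stable $s$, for all runs. By
Lemma~\ref{lem:connector}, we may further fix a stable $p\in\mu(\GG_\rho)$ and
consider only those $s$ for which $p$ is a connector. For each block we then
have $\rk p_j=\rk(p_js_jp_j)\le\rk s_j$. The total ranks are equal, so $p_j$ is
a connector for $s_j$.

\medskip\noindent\emph{Step 2: a correcting map.}
For block-diagonal $x$ with $\Delta_p(x)\ne0$, put
\[ C_s(x)=x\,p\,(pxp)^{-1}(psp)\,(pxp)^{-1}p\,x . \]
Say that $x$ \emph{fits} $s$ at $j$ if $\im x_j\subseteq\im s_j$ and
$\ker x_j\supseteq\ker s_j$. This is unchanged by transposing both blocks. By
Lemma~\ref{lem:sandwich},
\begin{equation}\label{eq:fit}
C_s(x)_j=s_j\quad\text{whenever $x$ fits $s$ at $j$.}
\end{equation}
In particular $C_s(s)=s$. By the remark after \eqref{eq:delta},
$\Delta_p(x)^2C_s(x)$ is a polynomial in $x$. Hence
\[ \tilde g(x)=\Delta_p(x)^{2\nu+1}\,g(C_s(x)) \]
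is a polynomial divisible by $\Delta_p$. Its degree is bounded independently of
$s$ and $g$, and $\tilde g(s)\ne0$. If $\tilde g(x)\ne0$, then $C_s(x)$ is
defined and $g(C_s(x))\ne0$.

\medskip\noindent\emph{Step 3: a point that fits.}
We construct a flat variety $\Psi$ over $\rho$, independent of $s$ and $g$, that
contains a point $x$ with $\tilde g(x)\ne0$ which fits $s$ at every $j$ with
$\rk s_j\ge r$.

Let $s$ come from the embedding $f\colon\rho\to\omega$. If $r<d$, mark two
positions in each gap of rank exactly $r$: the last letter of its shortest
prefix of rank $r$, and the first letter of its shortest suffix of rank $r$.
There are at most $2|w_\rho|$ marks. By Lemma~\ref{lem:refine}, $f=f'\circ e$,
where $e\colon\rho\to\sigma$ lies in a fixed finite set $E$ and the marks are in
the image of $f'$.

For each $e\in E$, the induction hypothesis gives a flat variety $\Phi_e$ over
the target of $e$, for a degree that bounds those of all the polynomials
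$\tilde g\circ\hat e$. Let $\Psi=\bigcup_{e\in E}\cl{\hat e(\Phi_e)}$. For the
$e$ and $f'$ at hand, there is $y\in\Phi_e$ with $\tilde g(\hat e(y))\ne0$ that
reproduces all gaps of $f'$ of rank greater than $r$. Put $x=\hat e(y)$.

Let $u$ be the $j$-th gap of $f$. If $u$ has rank greater than $r$, so do all
gaps of $f'$ inside it, and $x_j=s_j$. If $u$ has rank $r=d$, every matrix fits.
Suppose that $u$ has rank $r<d$, and undo the transposition if $j$ is backward.
Let $u'a$ be the shortest prefix of $u$ of rank $r$. The letter $a$ is in the
image of $f'$, and all gaps of $f'$ inside $u'$ have rank greater than $r$.
Hence $x_j=M(u'a)z$ for some matrix $z$, and
\[ \im x_j\subseteq\im M(u'a)=\im M(u). \]
Symmetrically, $\ker x_j\supseteq\ker M(u)$. So $x$ fits $s$ at $j$.

\medskip\noindent\emph{Step 4: conclusion.}
Let $B$ be given by Lemma~\ref{lem:group} for $\mu(\GG_\rho)\cap H_p$. Let
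$\Phi$ be the closure of the monoid generated by $\Psi\cup\cl B\cup\{p\}$. It is
a flat variety and a monoid, and it does not depend on $s$ or $g$.

The variety $\Phi$ contains $x$, $p$ and $psp\in\cl B$. It also contains
$(pxp)^{-1}$, because the closure in $H_p$ of the positive powers of $pxp$ is a
group. Hence $C_s(x)\in\Phi$. By Step~2, $g(C_s(x))\ne0$. By \eqref{eq:fit},
$C_s(x)_j=s_j$ whenever $\rk s_j\ge r$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
For $Y\subseteq\GG_\rho$, let $\rho[Y]\subseteq L^+(G')$ be the set of the words
\eqref{eq:gaps} whose gap tuple is in $Y$. The matrix of such a word is a
polynomial function of the image of its gap tuple under $\mu$.

By Lemma~\ref{lem:runs}(1), there are finitely many runs $\rho_1,\dots,\rho_t$
with $L^+(G')=\bigcup_i\rho_i[\GG_{\rho_i}]$. Proposition~\ref{prop:rank}, with
$r=0$ and $g=1$, gives flat sets $Y_i$ with
$\mu(\GG_{\rho_i})\subseteq\cl{\mu(Y_i)}$. Therefore
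\begin{equation}\label{eq:cover}
\cl{M(L(\PP))}=\bigcup_{i=1}^t\cl{M(\rho_i[Y_i])}.
\end{equation}
The language $h(\bigcup_i\rho_i[Y_i])$ is a bounded subset of $L(\PP)$. Any
bounded expression $\pat$ that contains it satisfies the first equality of the
theorem.

Intersect $G$ with a finite automaton for $\pat$ by the usual triple
construction. By Theorem~\ref{thm:luker}, the resulting grammar derives all its
words with some index $k$. Erasing the states of the automaton gives derivations
of index $k$ in $G$. So
$L(\PP)\cap\pat\subseteq L^{(k)}(\PP)\subseteq L(\PP)$, which proves the second
equality.\qed

\begin{example}
The theorem fails if one counter can be tested for zero. In the motivating
example, allow the second branch of \texttt{P} only when \texttt{c1} is zero.
Then $y=2^n$ in every execution. The points $(n,2^n)$ are Zariski dense in the
plane. But each index allows only finitely many values of $n$, so each
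$k$-index summary satisfies a polynomial equality that the summary does not.
\hfill$\blacksquare$
\end{example}

\section{Computing Polynomial Summaries}\label{sec:computing}

\emph{Assertion checking} is the following problem: given $\PP$, $M$ and a
rational polynomial $g$, decide whether $g$ vanishes on $M(L(\PP))$.

\begin{theorem}\label{thm:reduction}
From a guarded program $\PP$ and a morphism $M$ one can compute a sequence of
closed sets $Z_1\subseteq Z_2\subseteq\cdots$ that is equal to $\cl{M(L(\PP))}$
from some point on. For any class of guarded programs, $\cl{M(L(\PP))}$ is
computable from $\PP$ and $M$ if and only if assertion checking is decidable.
\end{theorem}
\begin{proof}
Runs and embeddings are finite objects and can be recognized effectively. So we
can enumerate the pairs $(\rho,Y)$, where $Y\subseteq\GG_\rho$ is given by an
expression as in Definition~\ref{def:flat}. The set $\cl{M(\rho[Y])}$ is
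computable by induction on the expression, using closures of cyclic monoids and
elimination. Let $Z_i$ be the union of these sets over the pairs found in the
first $i$ steps. Each $Z_i$ is contained in $\cl{M(L(\PP))}$, and by
\eqref{eq:cover} they are eventually equal.

Equality holds exactly when the polynomials defining $Z_i$ vanish on
$M(L(\PP))$, which assertion checking decides. Conversely, one can decide
whether $g$ vanishes on a given closed set.
\end{proof}

\begin{theorem}\label{thm:compute}
For guarded programs without counters ($m=0$), with any recursion and any
counting guards, $\cl{M(L(\PP))}$ is computable. In particular, so is the
polynomial summary.
\end{theorem}

By Theorem~\ref{thm:reduction}, it remains to decide assertion checking. This is
a question about linear spans. To pass through counting guards, we keep a
separate span for each Parikh image.

\subsection{Graded Spans}
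A \emph{graded system} $\AAA$ consists of a finite-dimensional rational space
$V$, a linear output map from $V$ to $\Q^{d\times d}$, and finitely many
symbols. Each symbol has an arity $i\le2$, a multilinear map $V^i\to V$, and a
\emph{degree} in $\N^\Theta$. A term has a value in $V$, and its degree is the
sum of the degrees of its symbols. Let $\AAA[c]$ be the span of the outputs of
the terms of degree $c$. We say that $\AAA$ \emph{represents} a language $L$ if
\[ \AAA[c]=\spn\{M(w)\mid w\in L,\ \Pk(w)=c\}\quad\text{for all }c . \]
When we form direct sums of systems, each symbol reads only the summands meant
for it. Terms that mix summands in any other way have value zero.

We use the following form of Shirshov's height theorem.

\begin{theorem}[\cite{Shi}; explicit bounds in \cite{BK}]\label{thm:shirshov}
Given a finite alphabet and a number $N$, one can compute a bounded expression
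$\pat$ with the following property. For every morphism $A$ into $\Q^{N\times N}$
and every word $w$, the matrix $A(w)$ is a linear combination of matrices
$A(w')$ with $w'\in\pat$ and $\Pk(w')=\Pk(w)$.
\end{theorem}

This is the height theorem for the standard identity of degree $2N$, which
$N\times N$ matrices satisfy by the Amitsur--Levitzki theorem. Parikh images are
preserved because the identity is multilinear and so only permutes factors.

\begin{lemma}\label{lem:flatten}
From a graded system $\AAA$ one can compute square matrices $A_1,\dots,A_t$,
vectors $g_1,\dots,g_t\in\N^\Theta$ and a linear map $\varphi$ such that, for
all $c$,
\[ \AAA[c]=\spn\Bigl\{\varphi(A_1^{n_1}\cdots A_t^{n_t})\Bigm|
   n_1,\dots,n_t\in\N,\ \textstyle\sum_in_ig_i=c\Bigr\}. \]
\end{lemma}
\begin{proof}
Let $D=\dim V$. Define the \emph{load} of a term as its Strahler number. A
constant has load $1$, and a unary symbol keeps the load. A binary symbol
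applied to loads $a,b$ gives $\max(a,b)$ if $a\ne b$, and $a+1$ otherwise. We
first show that the value of each term is a linear combination of values of
terms of load at most $D+1$ with the same multiset of symbols.

A term of load $\ell\ge2$ contains a binary node whose arguments both have load
$\ell-1$. Set aside an argument that has at least as many nodes as the other,
and continue inside the other. If $\ell\ge D+2$, this yields $D+1$ disjoint
subterms whose sizes strictly decrease while the depths of their roots strictly
increase.

Permute these subterms in all ways, and add the values of the resulting terms
with the signs of the permutations. The sum is an alternating multilinear
function of $D+1$ vectors of $V$, so it is zero. Thus the value of the term is a
combination of the values of its nontrivial permutations. By the rearrangement
inequality, each of these has a strictly larger sum of node depths. There are
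finitely many terms with a given multiset of symbols, so the claim follows by
induction.

A term of load at most $D+1$ can be evaluated on a stack of $D+1$ cells, by
always evaluating first an argument of largest load. This is the out-of-order
execution of \cite{GIK}. An instruction pushes a constant, applies a unary
symbol to the top cell, or applies a binary symbol to the two top cells in one
of the two orders. It has the degree of its symbol. By multilinearity, it acts
linearly on $W=\bigoplus_{i=0}^{D+1}V^{\otimes i}$, where we let it be zero on
the summands on which it would overflow or underflow.

Apply a word of instructions to $1\in V^{\otimes0}$ and project onto
$V^{\otimes1}$. The result is zero or the value of a term of the same degree.
Every term of load at most $D+1$ is obtained in this way. Now apply
Theorem~\ref{thm:shirshov} to the instruction matrices, acting on row vectors,
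and let $\pat=v_1^*\cdots v_t^*$. Take for $A_i$ and $g_i$ the matrix and the
degree of $v_i$. Let $\varphi$ apply its argument to $1$, project onto $V$, and
take the output.
\end{proof}

\begin{lemma}\label{lem:section}
From a graded system representing $L$ and a Presburger set $S$, one can compute
a graded system representing $\{w\in L\mid\Pk(w)\in S\}$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:flatten}. The set of $z\in\N^t$ with $\sum_iz_ig_i\in S$ is
a computable finite union of linear sets. Write
$A^z=A_1^{z_1}\otimes\dots\otimes A_t^{z_t}$, so that $A^zA^{z'}=A^{z+z'}$.

For a linear component $b+\sum_j\N p_j$, take a constant with value $A^b$, and
for each $j$ a unary symbol that multiplies by $A^{p_j}$. The symbol associated
with a vector $z$ has degree $\sum_iz_ig_i$. The output map sends
$X_1\otimes\dots\otimes X_t$ to $\varphi(X_1\cdots X_t)$. The direct sum of
these systems has span $\AAA[c]$ in each degree $c\in S$, and zero in all other
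degrees.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:compute}}
For each nonterminal $Q$, we compute a graded system representing the words
derived from $Q$ that satisfy all counting guards. We treat the strongly
connected components of the call graph from the callees upwards.

Calls inside a component have no guards. For each call leaving the component, we
already have a system for the callee, and we apply Lemma~\ref{lem:section} to it
if the call is guarded. Take the direct sum of these systems and of one copy of
$\Q^{d\times d}$ for each nonterminal of the component.

Add a symbol for each production of the component. Its degree is the Parikh
image of the terminals of the production. Its map multiplies the matrices along
the right-hand side and puts the result in the summand of the left-hand side.
For instance, the production $Q\to\calls\tau\,Q^{init}\,\tau\rets\,Q'$ gives
\[ (v,v')\ \mapsto\ M(\calls\tau)\;v_{Q^{init}}\;M(\tau\rets)\;v'_{Q'} . \]
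For a call leaving the component, $v_{Q^{init}}$ stands for the output of the
summand of that call. By multilinearity, this system, with the projection onto
the summand $Q$ as its output map, represents the required language.

Since $m=0$, we obtain a system representing $L(\PP)$. The span of the values of
all its terms is the least subspace closed under its symbols, and is computed by
iteration. Its image under the output map is $\spn M(L(\PP))$.

Finally, let $g$ be a polynomial of degree $\nu$. Then $g(M(w))$ is a linear
function of $M'(w)=\bigoplus_{i\le\nu}M(w)^{\otimes i}$, and $M'$ is a morphism.
Computing $\spn M'(L(\PP))$ decides whether $g$ vanishes on $M(L(\PP))$.
Theorem~\ref{thm:reduction} completes the proof.\qed

\section{Conclusions}\label{sec:concl}

For recursive programs with global, untested affine data, Petri-net counters and
counting guards, a bounded set of executions determines every polynomial
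equality between inputs and outputs. The index-bounded underapproximations
therefore reach the polynomial summary, even when they never reach the exact
one. Without counters, the polynomial summary is computable.

With counters, the remaining question is whether a single polynomial assertion
can be checked. This problem contains reachability in pushdown vector addition
systems. The proof of Theorem~\ref{thm:main} gives no bound on the index, and it
does not cover local data variables that stay live across recursive calls.

\end{document}
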